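# How Many Regressions Does Distributionally Robust Off-Policy Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly robust off-policy learning needs a single outcome regression. For distributionally robust off-policy learning (DROPL), Kallus, Mao, Wang and Zhou (2022) fit a continuum of regressions and suggest that this cannot be avoided. We determine how many are needed for $O(N^{-1/2})$ expected regret when propensities are estimated at rate $N^{-\nu}$, $0<\nu<1/2$. For KL uncertainty sets, the answer is $(\frac12-\nu+o(1))\log N/\log\log N$. It is attained by **M**oment **D**oubly **R**obust **DROPL** (MDR²OPL), which regresses a fixed list of polynomials of the reward. The matching lower bound holds for threshold policies, even if the regressions are exact and chosen adaptively. For Cressie–Read uncertainty sets with conjugate exponent $p$, the answer is instead polynomial, $N^{(1-2\nu)/(2p+3)+o(1)}$. It is attained by **S**ketched **D**oubly **R**obust **DROPL** (SDR²OPL), which regresses random functions of the reward.

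## 1. Introduction

Off-policy learning (OPL) selects a decision rule from logged data. When the logging propensities are unknown, doubly robust (DR) methods pair a propensity estimate with one regression of reward on state and action. The two estimation errors then enter the regret only through their product, so both models can be fitted by black-box machine learning (Athey & Wager, 2021).

Distributionally robust OPL (DROPL) also guards against a change of environment, by maximizing the worst-case reward over a divergence ball (Si et al., 2023). Kallus et al. (2022), henceforth KMWZ, gave the first DR methods for this problem. The regression they need, $\mathbb E[e^{-R/\alpha}\mid S,A]$, depends on a dual variable $\alpha$. To evaluate one policy, they localize at a pilot value of $\alpha$ and fit two regressions.

However, every policy has its own optimal $\alpha$. For learning, KMWZ therefore fit the regression at every $\alpha$, and remark that doing so "appears inevitable". This calls for a special estimator whose accuracy is uniform in $\alpha$, and their implementation takes $O(N^2)$ time.

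In this paper we ask how many calls to an ordinary regression routine DROPL requires. Suppose propensities are estimated at rate $N^{-\nu}$ with $0<\nu<1/2$, and the usual product rate condition holds. Our contributions are:

1. For KL balls, $m$ fixed regressions reduce the propensity bias by a factor $e^{O(m)}/m!$. Hence $(\frac12-\nu+o(1))\log N/\log\log N$ regressions give $O(N^{-1/2})$ regret (Section 3).
2. This number is necessary, including its leading constant. In particular, no fixed number of regressions suffices, however they are localized (Section 4).
3. For Cressie–Read balls, polynomially many regressions are necessary, and we find the exponent. The count is $N^{(1-2\nu)/7+o(1)}$ for $\chi^2$ and $N^{(1-2\nu)/5+o(1)}$ for conditional value at risk, or CVaR (Section 5).

### 1.1 Related Literature

The closest work is KMWZ, whose evaluation method uses the localization of Kallus et al. (2019). The grid argument in their Appendix D.1 discretizes $\alpha$ with polynomially many points. Two later papers avoid the continuum by studying other objectives. Wang et al. (2025) perturb only the conditional reward law, and Mandal (2026) perturbs only the state law. We keep the joint shifts of KMWZ. We know of no earlier lower bound on the number of regressions in DROPL.

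Our model follows the structure-agnostic framework of Balakrishnan et al. (2023) and Jin & Syrgkanis (2024). There the list of nuisances is fixed, whereas our learner chooses it. Perturbing propensities and outcomes jointly on many small cells goes back to Robins et al. (2009). Our construction must also survive exact answers to adaptive regression queries.

Several tools come from other areas. Gaussian priors against adaptive linear measurements are classical (Heinrich, 1992), and Lemma B.2(b) follows Arias-Castro et al. (2013). SDR²OPL combines regression on randomly projected labels (Hsu et al., 2009), the randomized range finder (Halko et al., 2011), and the Monte Carlo approximation of Mathé (1991).

## 2. Preliminaries

The data $\mathcal D$ are $N$ i.i.d. copies of $(S,A,R)$. The environment $\mathbb P_0$ generates a state $S$ and potential rewards $R(a)\in[0,1]$ for finitely many actions. The logged action is $A\sim\pi_0(\cdot\mid S)$, and $R=R(A)$. We write $\|f\|^2=\mathbb E|f(S,A)|^2$, where $|\cdot|$ is the Euclidean norm.

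**Assumption 2.1.** The potential rewards are independent of $A$ given $S$. Moreover $\pi_0\ge\eta>0$, and $R(a)\mid S$ has a density that is at least $\omega>0$ on $[0,1]$.

Policies are deterministic, and we assume measurability throughout. For a class $\Pi$, let $\mathcal N(\epsilon)$ be its largest $\epsilon$-covering number in normalized Hamming distance over finite samples of states. Put $\kappa(\Pi)=\int_0^1\sqrt{\log\mathcal N(t^2)}\,dt$.

### 2.1 Distributionally Robust Formulation

For a radius $\delta>0$, the robust value and regret are
$$\mathcal V_\delta(\pi)=\inf_{D_{KL}(\mathbb P_1\|\mathbb P_0)\le\delta}\mathbb E_{\mathbb P_1}R(\pi(S)),\qquad \mathcal R_\delta(\pi)=\sup_{\pi'\in\Pi}\mathcal V_\delta(\pi')-\mathcal V_\delta(\pi).$$
We use the dual variable $u=1/\alpha$.

**Lemma 2.2** (Si et al., 2023; KMWZ, Lemmas 2.2 and A.1). *Let $k_u(r)=e^{-ur}$ and $\Phi(u,w)=-(\log w+\delta)/u$. Under Assumption 2.1,*
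$$\mathcal V_\delta(\pi)=\max_{u>0}\Phi(u,W(\pi,u)),\qquad W(\pi,u)=\mathbb E\,k_u(R(\pi(S))).\tag{1}$$
*The objective has negative second derivative in $\alpha=1/u$, and its maximizer satisfies $u^\star(\pi)\ge\delta$.*

**Assumption 2.3.** There is a known $\bar u$ with $u^\star(\pi)\le\bar u$ for all $\pi\in\Pi$.

This is KMWZ's lower bound $\underline\alpha$ on the dual variable, with $\bar u=1/\underline\alpha$. On $U=[\delta,\bar u]$ we have $W\ge\underline W:=\omega\min(1,1/\bar u)/2$ (KMWZ, Lemma A.2).

### 2.2 Counting Regressions

For a function $g$ of the reward, let $f_g(s,a)=\mathbb E[g(R)\mid S=s,A=a]$.

**Definition 2.4.** An *$m$-regression learner* receives three inputs:

- the data $\mathcal D$;
- a propensity estimate $\hat\pi_0\ge\eta$ with $\|\hat\pi_0-\pi_0\|\le\rho\le1$;
- an oracle that maps each $g:[0,1]\to[-1,1]$ to a function $\hat f_g$ with $|\hat f_g|\le1$ and $\|\hat f_g-f_g\|\le\varepsilon$.

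It calls the oracle at most $m$ times and returns $\hat\pi\in\Pi$. Each call may depend on the data, on earlier answers, and on internal randomness. The minimax regret is
$$\mathfrak R(N,m)=\inf_{\text{learners}}\ \sup\ \mathbb E\,\mathcal R_\delta(\hat\pi),$$
where the supremum is over all $(\mathbb P_0,\pi_0,\hat\pi_0)$ and oracles that meet the stated assumptions.

The estimate $\hat\pi_0$ and the oracle do not depend on $\mathcal D$, as when they are trained on a separate fold. Computation on $\mathcal D$ is unrestricted. As in KMWZ, regression targets depend on the reward alone. Otherwise several regressions could be disguised as one by using different targets on different parts of the state space.

Below, $c$ and $C$ are positive constants that may depend on the model parameters, but not on $N,m,\rho,\varepsilon$.

## 3. Doubly Robust DROPL with Few Regressions

### 3.1 Learning Algorithm

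For a target $g$ and a working regression $f$, the DR estimate of $\mathbb E\,g(R(\pi(S)))$ is
$$\hat\mu(\pi;g,f)=\frac1N\sum_{i=1}^N\Big[f(s_i,\pi(s_i))+\frac{\mathbb 1\{a_i=\pi(s_i)\}}{\hat\pi_0(a_i\mid s_i)}\big(g(r_i)-f(s_i,a_i)\big)\Big].$$
Every member of the continuum is a Poisson mixture of the same polynomials:
$$e^{-ur}=\sum_{j\ge0}w_j(u)(1-r)^j,\qquad w_j(u)=e^{-u}u^j/j!.\tag{2}$$
We debias the first $m$ nonconstant terms and leave the rest to propensity weighting.

> **Algorithm 1: Moment Doubly Robust DROPL**
> 1. For $j=1,\dots,m$, regress $(1-R)^j$ to obtain $\hat f_j$. Set $\hat f_0=1$.
> 2. Set $\widehat W(\pi,u)=\hat\mu\big(\pi;k_u,\sum_{j\le m}w_j(u)\hat f_j\big)$.
> 3. Return $\hat\pi\in\arg\max_{\pi\in\Pi}\max_{u\in U}\Phi\big(u,\widehat W(\pi,u)\vee\underline W\big)$.

Once the fitted values are stored, evaluating $\widehat W$ takes $O(Nm)$ operations.

### 3.2 Regret Bounds

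**Theorem 3.1.** *Under Assumptions 2.1 and 2.3, Algorithm 1 satisfies, for an absolute constant $C$,*
$$\mathbb E\,\mathcal R_\delta(\hat\pi)\le\frac{C(1+\kappa(\Pi))\log(e+\bar u)}{\underline W\eta\sqrt N}+\frac{2\rho}{\underline W\eta^2}\Big(\varepsilon+\frac{\bar u^{m}}{(m+1)!}\Big).$$

The proof is in Appendix A.2. The last term is the whole cost of giving up the continuum. For $\bar u=2$ and $m=10$, the factor $\bar u^m/(m+1)!$ is below $3\cdot10^{-5}$. Unlike Theorem 4.3 of KMWZ, the bound needs no estimation rate uniform in $\alpha$, and it has no explicit factor $1/\delta$.

## 4. Lower Bounds for DROPL

An adaptive learner might hope to do better by locating the dual variable of the best policy and spending its regressions there. The next theorem rules this out for two actions, states in $[-1,1]$, and the threshold class
$$\Pi_{\rm thr}=\{s\mapsto\mathbb 1\{s\le x\}:x\in[0,1]\}.$$

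**Theorem 4.1.** *Fix $\delta>0$, $\eta\le1/4$, $\omega\le1/2$, and $\bar u$ large enough in terms of $\delta$. For $\Pi=\Pi_{\rm thr}$ and all $N\ge2$, $m\ge0$, $\rho\in[1/N,1]$ and $\varepsilon\ge0$,*
$$\mathfrak R(N,m)\ge\frac{\rho}{\log N}\cdot\frac{c^{m+1}}{(m+1)!}.$$

The proof is in Appendix B. We build slightly more than $m$ policies with equal robust values and distinct dual variables. We then perturb the rewards on states where *all of these policies take the same action*. In standard OPL, such states cancel from every comparison. Here they break the tie, because each policy weights the perturbation through its own dual variable. The propensity error conceals the perturbation from the data, and each regression reveals only one linear functional of it.

Since $\log m!\sim m\log m$, the two theorems give the following.

**Corollary 4.2.** *In the setting of Theorem 4.1, let $\rho=N^{-\nu}$ with $0<\nu<1/2$, and let $\rho\varepsilon=O(N^{-1/2})$. If $m\sim\gamma\log N/\log\log N$ with $\gamma>0$, then*
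$$\mathfrak R(N,m)=\begin{cases}N^{-\nu-\gamma+o(1)},&\gamma<\tfrac12-\nu,\\ O(N^{-1/2}),&\gamma>\tfrac12-\nu.\end{cases}$$

For bounded $m$, the minimax regret is $N^{-\nu+o(1)}$, which is the rate of plain propensity weighting.

## 5. Extension to $f$-divergences

The Cressie–Read divergence of order $k>1$ is generated by $f(t)=(t^k-kt+k-1)/(k(k-1))$. Put $p=k/(k-1)$ and $c_\delta=(1+k(k-1)\delta)^{1/k}$. By Duchi & Namkoong (2021, Lemma 1), the robust value has the form (1) with
$$k_u(r)=(u-r)_+^p,\qquad\Phi(u,w)=u-c_\delta w^{1/p}.\tag{3}$$
The objective is concave in $u$. The case $p=2$ is the $\chi^2$ ball. We also allow $p=1$ with any $c_\delta>1$, which is the CVaR set $\{d\mathbb P_1/d\mathbb P_0\le c_\delta\}$. The following assumption replaces Assumption 2.3.

**Assumption 5.1.** The reward densities are at most $1/\omega$, and $\mathcal N(\epsilon)\le(C/\epsilon)^{C}$ for $\epsilon\le1$.

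The objective is then at least $u/2$ at $u=\omega(2c_\delta)^{-p}$. It never exceeds $\min\{u,\,u-c_\delta(u-1)\}$. So its maximizer lies in $U=[\underline u,\,c_\delta/(c_\delta-1)]$ with $\underline u=\omega(2c_\delta)^{-p}/2$. On $U$ we have $W\ge\underline W:=\omega\underline u^{p+1}/(p+1)$.

To replace (2), multiply $k_u$ by a smooth cutoff that equals one on $[0,1]$ and is supported in $(-1,2)$. Expand the product in the sines and cosines $g_1,g_2,\dots$ of period 3, ordered by frequency. The only singularity is a power $(\cdot)_+^p$, so the standard Fourier decay estimate gives
$$k_u=\sum_{j\ge1}w_j(u)g_j\ \text{ on }[0,1],\qquad\sup_{u\in U}|w_j(u)|\le Cj^{-p-1}.\tag{4}$$
Regressing the first $m$ terms bounds the bias by $C\rho m^{-p-1/2}$. Steps 3 and 4 below each gain another factor $m^{-1/2}$.

> **Algorithm 2: Sketched Doubly Robust DROPL**
>
> Let $n=\lfloor m/3\rfloor$, $J=\lceil n^{5/3}\rceil$ and $\mathbf g=(g_{n+1},\dots,g_{n+J})^\top$.
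> 1. Regress $g_1,\dots,g_n$ to obtain $\hat f_1,\dots,\hat f_n$.
> 2. Draw $\Omega_1,\Omega_2\in\mathbb R^{J\times n}$ with i.i.d. $N(0,1/n)$ entries. Divide each coordinate of $\Omega_i^\top\mathbf g$ by its supremum norm, regress it, and scale back. This gives $\hat y_i(s,a)\in\mathbb R^n$.
> 3. On half of $\mathcal D$, compute the ridge fit $\hat H=(\hat{\mathbb E}\,\hat y_1\hat y_1^\top+I/n)^{-1}\hat{\mathbb E}\,\hat y_1\mathbf g(R)^\top$. Set $\bar x=\hat H^\top\hat y_1$.
> 4. Set $(\hat f_{n+1},\dots,\hat f_{n+J})^\top=\tilde x:=\bar x+\Omega_2(\hat y_2-\Omega_2^\top\bar x)$.
> 5. On the other half, set $\widehat W(\pi,u)=\hat\mu(\pi;k_u,\sum_{j\le n+J}w_j(u)\hat f_j)$. Return $\hat\pi$ as in Algorithm 1.

Step 3 is a linear solve and makes no oracle call.

**Theorem 5.2.** *Consider the objective (3) under Assumptions 2.1 and 5.1, with $N\ge2$.*

*(i) Fix $\gamma\in(0,1/4]$ and let $m=\lceil N^\gamma\rceil$. Algorithm 2 satisfies*
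$$\mathbb E\,\mathcal R_\delta(\hat\pi)\le C\big(N^{-1/2}+\rho\varepsilon+\rho\,m^{-p-3/2}(\log N)^C\big).$$

*(ii) Let $\Pi=\Pi_{\rm thr}$ and $\eta\le1/4$, and let $\omega$ be small enough in terms of $(p,c_\delta)$. For $1\le m\le N$, $\rho\in[1/N,1]$ and $\varepsilon\ge0$,*
$$\mathfrak R(N,m)\ge c\,\rho\,m^{-p-3/2}(\log N)^{-p-3}.$$

The proofs are in Appendices A.3 and B. Under the rates of Corollary 4.2, the number of regressions needed for $O(N^{-1/2})$ regret is therefore $N^{(1-2\nu)/(2p+3)+o(1)}$.

Some condition on $\omega$ is necessary in (ii). For $\chi^2$ with $\delta\le\omega/24$, every policy has reward variance at least $\omega/12$, and $u^\star=\mathbb ER+\sqrt{\operatorname{Var}R/(2\delta)}\ge1$. Then $k_{u^\star}$ is a quadratic on $[0,1]$, so two regressions suffice.

## 6. Concluding Remarks

DROPL does not need a continuum of regressions, but it does need a number that grows with $N$. That number is sublogarithmic for KL balls and polynomial for Cressie–Read balls.

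Our lower bounds concern expected regret and black-box regressions. They do not restrict methods that have an accurate model of the whole conditional reward law. The upper and lower bias terms differ by a factor $e^{O(m)}\log N$ for KL, and by powers of $\log N$ otherwise. Neither gap affects the counts above. We have not tested the algorithms empirically, and we do not address the cost of maximizing over $\Pi$.

# Appendices

## A. Proofs of Regret Guarantees

### A.1 Bias and Fluctuation

Both algorithms satisfy
$$\mathcal R_\delta(\hat\pi)\le2\sup_{\pi\in\Pi,\,u\in U}\big|\Phi(u,\widehat W\vee\underline W)-\Phi(u,W)\big|.\tag{5}$$
The difference on the right is at most $|\widehat W-W|/(u\underline W)$ for KL, and at most $C|\widehat W-W|$ for (3).

Under any state law $Q$, the class $\Pi$ has a $2\epsilon$-cover of size $\mathcal N(\epsilon)$ for the distance $Q(\pi\ne\pi')$. Indeed, finitely many policies that are more than $2\epsilon$ apart remain so on a large enough sample from $Q$.

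**Lemma A.1.** *Let $\Delta_\pi=\mathbb 1\{A=\pi(S)\}(1/\hat\pi_0-1/\pi_0)$, so that $\|\Delta_\pi\|\le\rho/\eta^2$. For fixed $g$ and $f$,*
$$\mathbb E\hat\mu(\pi;g,f)-\mathbb E\,g(R(\pi(S)))=\mathbb E[\Delta_\pi(f_g-f)],$$
$$\Big(\mathbb E\sup_\pi|\hat\mu-\mathbb E\hat\mu|^2\Big)^{1/2}\le\frac{C(1+\kappa(\Pi))(\|g\|_\infty+\|f\|)}{\eta\sqrt N},$$
*where $C$ is absolute.*

*Proof.* The identity follows from unconfoundedness and $\mathbb Ef(S,\pi(S))=\mathbb E[\mathbb 1\{A=\pi(S)\}f/\pi_0]$.

The summands of $\hat\mu$ have envelope $F=\max_a|f(S,a)|+(\|g\|_\infty+|f(S,A)|)/\eta$, and $\|F\|\le2(\|g\|_\infty+\|f\|)/\eta$. The summands of two policies differ by at most $2F\mathbb 1\{\pi\ne\pi'\}$. Covering $\Pi$ under measures tilted by $F^2$ bounds the uniform entropy integral by $C(1+\kappa(\Pi))$. By Theorem 2.14.1 of van der Vaart & Wellner (1996), the root mean square of the supremum is at most $C\|F\|/\sqrt N$ times that integral. ∎

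### A.2 Proof of Theorem 3.1

Set $\hat f_j=0$ for $j>m$. By (2) and linearity,
$$\widehat W(\pi,u)=\sum_{j\ge0}w_j(u)\,\hat\mu(\pi;(1-r)^j,\hat f_j).$$
The term $j=0$ has no error. By Lemma A.1, the $j$th estimate has bias at most $\rho\varepsilon/\eta^2$ if $j\le m$, and at most $\rho/\eta^2$ otherwise. The weights satisfy
$$\sum_{j\ge1}\frac{w_j(u)}u\le1,\qquad\sum_{j>m}\frac{w_j(u)}u\le\frac{u^m}{(m+1)!}.$$
For the fluctuations, let $X\sim\text{Poisson}(\bar u)$. Since $w_j(u)/u=w_{j-1}(u)/j$,
$$\sum_{j\ge1}\sup_{u\le\bar u}\frac{w_j(u)}u\le\sum_{j\ge1}\frac{\mathbb P(X\ge j-1)}j\le1+\log(1+\bar u).$$
Apply Lemma A.1 to each term and use (5). ∎

### A.3 Proof of Theorem 5.2(i)

We may assume that $N$ is large, and we note that $n\le N^{1/4}$. In this proof, $\lesssim$ hides powers of $\log N$, and bounds on random quantities hold with probability $1-O(1/N)$. Regret is at most one, so the exceptional events contribute $O(1/N)$.

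**Head and tail.** The densities are bounded, so Bessel's inequality gives $\sum_jf_{g_j}(s,a)^2\le C$. By (4) and Lemma A.1, the terms $j\le n$ and $j>n+J$ have total expected fluctuation $O(N^{-1/2})$. The first group has bias $O(\rho\varepsilon)$. By Cauchy–Schwarz, the second has bias $O(\rho J^{-p-1/2})$, which is $O(\rho n^{-p-3/2})$ because $p\ge1$.

It remains to treat the middle block. Let $x=\mathbb E[\mathbf g(R)\mid S,A]$ and $\Sigma=\mathbb Exx^\top$, so $\operatorname{tr}\Sigma\le C$. Its coefficient vector $\mathbf w_u$ satisfies $|\mathbf w_u|\le Cn^{-p-1/2}$, and is Lipschitz in $u$ by Parseval's identity.

A trigonometric polynomial of degree $O(J)$ attains half its supremum on a fixed grid of $O(J)$ points. So every coordinate of $\Omega_i^\top\mathbf g$ has supremum norm $\lesssim\sqrt{J/n}$. Together with the usual Gaussian operator norm bound, this gives
$$|\hat y_i|\lesssim n^{5/6},\qquad\|\hat y_i-\Omega_i^\top x\|\lesssim n^{5/6}\varepsilon,\qquad\|\Omega_2\|_{op}\lesssim n^{1/3}.\tag{6}$$

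**The first sketch.** We claim that
$$\sigma_*:=\sup_{|v|=1}\|v^\top(x-\bar x)\|\lesssim n^{-1/2}+n^{5/6}\varepsilon+n^{11/6}N^{-1/2},\qquad\|\bar x\|\lesssim\sqrt n.\tag{7}$$
We use the matrix deviation inequality (Liaw et al., 2017). For a set $T$ with Gaussian width $w(T)$, with probability at least $1-2e^{-t^2}$,
$$\sup_{v\in T}\big||\Omega_1^\top v|-|v|\big|\le C\big(w(T)+t\sup_{v\in T}|v|\big)/\sqrt n.$$
Take $T=\{\Sigma^{1/2}z:|z|\le1\}$, whose width and radius are at most $\sqrt{\operatorname{tr}\Sigma}$. For every unit vector $v$, the minimax theorem gives
$$\min_{|b|\le1}|\Sigma^{1/2}(v-\Omega_1b)|=\max_{|z|\le1}\big\{v^\top\Sigma^{1/2}z-|\Omega_1^\top\Sigma^{1/2}z|\big\}\lesssim n^{-1/2}.$$
Let $G=\mathbb E\hat y_1\hat y_1^\top+I/n$ and $H=G^{-1}\mathbb E\hat y_1x^\top$. The vector $Hv$ minimizes $\|v^\top x-b^\top\hat y_1\|^2+|b|^2/n$ over $b$. By the last display and (6),
$$\|v^\top(x-H^\top\hat y_1)\|\lesssim n^{-1/2}+n^{5/6}\varepsilon.$$

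Next let $z=G^{-1/2}\hat y_1$, so that $\mathbb Ezz^\top\preceq I_n$ and $|z|^2\lesssim n^{8/3}$. Put $E_1=(\hat{\mathbb E}-\mathbb E)zz^\top$ and $E_2=(\hat{\mathbb E}-\mathbb E)z\mathbf g^\top$. Bernstein's inequality in Hilbert space (Pinelis, 1994) gives, with probability at least $1-2e^{-t}$,
$$|(\hat{\mathbb E}-\mathbb E)X|\le C\big(\sqrt{t\,\mathbb E|X|^2/N}+t\sup|X|/N\big).$$
Hence $\|E_1\|_F+\|E_2\|_F\lesssim n^{11/6}N^{-1/2}\le N^{-1/24}$. Also
$$G^{1/2}\hat H=(I+E_1)^{-1}(G^{1/2}H+E_2),\qquad\|G^{1/2}H\|_{op}=\|\mathbb Ezx^\top\|_{op}\le C.$$
It follows that $\|G^{1/2}(\hat H-H)\|_{op}\lesssim n^{11/6}N^{-1/2}$ and $\|G^{1/2}\hat H\|_{op}\le C$. This proves (7).

**The second sketch.** Let $v_\pi=\mathbb E[\Delta_\pi(x-\bar x)]$, which does not depend on $\Omega_2$. The bias of the middle block is
$$\mathbf w_u^\top(I-\Omega_2\Omega_2^\top)v_\pi-\mathbf w_u^\top\Omega_2\,\mathbb E[\Delta_\pi(\hat y_2-\Omega_2^\top x)].$$
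By (6), the second term is $\lesssim n^{-1/3}\rho\varepsilon$.

For the first term, let $Q$ be the state law tilted by $\mathbb E[(1/\hat\pi_0-1/\pi_0)^2\mid S]$. Then
$$|v_\pi|\le C\rho\sigma_*,\qquad|v_\pi-v_{\pi'}|\le C\rho\sigma_*\,Q(\pi\ne\pi')^{1/2}.$$
So the sets $\{v_\pi\}$ and $\{\mathbf w_u\}$ have nets of size $N^C$ at resolutions $\rho\sigma_*/N$ and $n^{-p-1/2}/N$. For fixed vectors, $\mathbf w^\top\Omega_2\Omega_2^\top v$ is an average of $n$ independent products of Gaussians with mean $\mathbf w^\top v$. Apply Bernstein's inequality on the nets, and use (6) for the rounding error. Uniformly in $\pi$ and $u$, the first term is
$$\lesssim\rho\sigma_*n^{-p-1}\lesssim\rho n^{-p-3/2}+n^{-7/6}\rho\varepsilon+n^{-1/6}N^{-1/2}.$$

**Fluctuation.** By (6) and (7), $\|\tilde x\|\lesssim n^{7/6}$. Apply Lemma A.1 to each coordinate on the second half of the data, and use Cauchy–Schwarz. The expected fluctuation of the middle block is at most
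$$Cn^{-p-1/2}(\sqrt J+\|\tilde x\|)N^{-1/2}\lesssim n^{-1/3}N^{-1/2}.$$
Since $n\asymp N^\gamma$, the negative powers of $n$ absorb the logarithms that multiply $\rho\varepsilon$ and $N^{-1/2}$. Now use (5). ∎

## B. Proofs of Lower Bounds

We treat both objectives together. Write $\langle h,g\rangle=\int_0^1hg$. For a density $P$, let $\varphi_P(u)=\Phi(u,\langle P,k_u\rangle)$ and $V(P)=\max_u\varphi_P(u)$.

We fix a smooth positive base density $q$ and let $u_0$ maximize $\varphi_q$. Every density we use lies between $q/2$ and $3q/2$.

- **KL.** Take $q=1$. At the maximizer $u$ of $\varphi_P$, stationarity says that the law proportional to $e^{-ur}P$ has divergence $\delta$ from $P$. If $u\ge1$, this law gives $[0,1/u]$ mass at least $(1-1/e)/3$, whereas $P$ gives it at most $3/(2u)$. So $u$ is bounded in terms of $\delta$, and Assumption 2.3 holds for large $\bar u$. Lemma 2.2 gives $\varphi_q''(u_0)<0$.
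- **Objective (3).** Take $q$ with mean $\mu<1-1/c_\delta$. From $0<\varphi_q(u_0)\le u_0-c_\delta(u_0-\mu)$ we get $u_0<1$. The density assumptions hold for small $\omega$. If $p=1$, then $\varphi_q''(u_0)=-c_\delta q(u_0)<0$. If $p>1$, put $I_t=\int_0^{u_0}(u_0-r)^tq(r)\,dr$. By Cauchy–Schwarz, $\varphi_q''(u_0)=-c_\delta(p-1)I_p^{1/p-2}(I_pI_{p-2}-I_{p-1}^2)<0$.

### B.1 Tied Reward Laws

**Lemma B.1.** *Fix a small enough $\epsilon_0>0$, and for $d\ge1$ let $u_j=u_0+j\epsilon_0/d$. There are densities $P_0=q,P_1,\dots,P_d$ with $\|P_j-P_{j-1}\|_\infty\le C\epsilon_0/d$, and numbers $\lambda_j$ with $c\le|\lambda_j|\le C$, that have the following property. If $P_j+h$ is a density between $q/2$ and $3q/2$, and $b(u)=\langle h,k_u\rangle$, then*
$$V(P_j+h)=V(q)+\lambda_jb(u_j)+O\big(\|b\|_{C^1(U)}^2\big).$$
*The constants do not depend on $d$ or $\epsilon_0$.*

*Proof.* Define a smooth function $E$ near $u_0$ by $\Phi(u,E(u))=V(q)$. The functions $1,k_{u_0},\partial_uk_{u_0}$ are linearly independent. So there are smooth $\psi_1,\psi_2$ with integral zero that are biorthogonal to $k_{u_0},\partial_uk_{u_0}$. For $u$ near $u_0$, the linear system
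$$\langle P,k_u\rangle=E(u),\qquad\langle P,\partial_uk_u\rangle=E'(u)$$
has a unique solution $P^u\in q+\operatorname{span}(\psi_1,\psi_2)$. This solution is smooth in $u$ and equals $q$ at $u_0$. Set $P_j=P^{u_j}$. Then $\varphi_{P_j}(u_j)=V(q)$ and $\varphi_{P_j}'(u_j)=0$.

As $\epsilon_0\to0$, the functions $\varphi_{P_j}$ tend to $\varphi_q$ uniformly on $U$, and in $C^2$ near its unique nondegenerate maximum. Hence $\varphi_{P_j}(u)\le V(q)-c(u-u_j)^2$ on $U$. With $\lambda_j=\partial_w\Phi(u_j,E(u_j))$, Taylor's theorem gives
$$\varphi_{P_j+h}(u)=\varphi_{P_j}(u)+\lambda_jb(u_j)+O\big(\|b\|_{C^1}|u-u_j|+\|b\|_{C^1}^2\big).$$
Maximize over $u\in U$. ∎

### B.2 Finding the Largest Coordinate

Consider randomized algorithms that make $m$ adaptive, exact linear measurements of $\theta\in\mathbb R^d$ and return an index $\hat\jmath$. Call a prior on $\theta$ *$(m,B,\beta)$-hard* if every such algorithm has
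$$\mathbb P\big(\max_j\theta_j-\theta_{\hat\jmath}\ge1,\ |\theta|_\infty\le B\big)\ge\beta.$$

**Lemma B.2.**

*(a) For large $m$ and $d=m+\lceil\sqrt m\rceil+1$, there is an $(m,d,e^{-C\sqrt m\log m})$-hard prior.*

*(b) Let $L=1+4\sqrt{\log d}$. If $d\ge\max(12,L^2m)$, there is an $(m,2L,1/4)$-hard prior.*

*Proof.* Condition on the algorithm's randomness. By Gram–Schmidt, we may take its measurement vectors $v_1,\dots,v_m$ to be orthonormal.

(a) Let $\theta\sim N(0,I_d)$. The posterior is $N(\mu,K)$, where $K$ is an orthogonal projection of rank $d-m$. Since $\mathbb E|\mu|_\infty\le\mathbb E|\theta|_\infty$, we have $|\mu|_\infty\le2\sqrt{2\log2d}$ with probability at least $1/2$. A sum of squared distances is minimized at the centroid, so
$$\sum_j|Ke_j-Ke_{\hat\jmath}|^2\ge\operatorname{tr}K-|K\mathbf 1|^2/d\ge\sqrt m.$$
Thus some difference $\theta_j-\theta_{\hat\jmath}$ has posterior variance at least $\sqrt m/d$. On the event above, it exceeds one with posterior probability at least $e^{-C\sqrt m\log m}$. Finally, subtract $\mathbb P(|\theta|_\infty>d)\le2de^{-d^2/2}$.

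(b) Let $\theta=Z+Le_I$, with $Z\sim N(0,I_d)$ and $I$ uniform. Let $Q_i$ be the law of the answers given $I=i$, and $Q_0$ their law when $\theta=Z$. The chain rule gives
$$\sum_iD_{KL}(Q_0\|Q_i)=\tfrac12L^2\sum_i\mathbb E_{Q_0}\sum_{t\le m}v_{t,i}^2=\tfrac12L^2m.$$
By Pinsker's and Jensen's inequalities, $\mathbb P(\hat\jmath=I)\le1/d+1/2$. Also $|Z|_\infty\le2\sqrt{\log d}$ except with probability $2/d$. If this bound holds and $\hat\jmath\ne I$, the required event occurs. Its probability is therefore at least $1/2-3/d\ge1/4$. ∎

### B.3 From Regressions to Linear Measurements

An oracle answer is a whole function of the state. The next construction makes it worth only one number.

**Proposition B.3.** *Let $h_1,\dots,h_d$ have integral zero and satisfy $\sum_i|h_i|\le1$. Let $T$ be a linear map on $\mathbb R^d$ with $|T\theta|_\infty\le|\theta|_\infty$. Suppose that, for some $\sigma\in(0,1]$ and $\Gamma$, the function $b_\theta(u)=\sum_i(T\theta)_i\langle h_i,k_u\rangle$ satisfies*
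$$\lambda_jb_\theta(u_j)=\sigma\theta_j\quad(1\le j\le d),\qquad\|b_\theta\|_{C^1(U)}\le\sigma\Gamma|\theta|_\infty.$$
*Suppose there is an $(m,B,\beta)$-hard prior with $B\ge1$ and $\sigma\Gamma^2B\le\sqrt d$. If $d$ is large and $\rho\ge1/N$, then for $\Pi_{\rm thr}$,*
$$\mathfrak R(N,m)\ge\frac{c\,\rho\,\beta\,\sigma}{B\sqrt d\,\Lambda},\qquad\Lambda=\log\frac{NdB}{\beta\sigma}.$$

*Proof.* Choose small constants $c_1\ll c_0$, and put
$$\zeta=e^{-\Lambda},\qquad M=\lceil\zeta^{-8}\rceil,\qquad t=\frac{c_0}{\sqrt\Lambda},\qquad\tau=\frac{c_1\rho}{\Lambda B\sqrt d}.$$
Draw $\theta$ from the hard prior and set $y=\tau T\theta$. The learner receives $\hat\pi_0=1/2$ and an exact oracle.

**The environment.** Action 0 always has reward density $q$.

With probability $1/2$, the state is uniform on the atoms $(j-1)/d$, $j=1,\dots,d$. At the $j$th atom the propensity is $1/2$, and action 1 has density $q+2d(P_j-P_{j-1})$. This lies between $q/2$ and $3q/2$ when $\epsilon_0$ is small.

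Otherwise the state is uniform on $[-1,0)$, which we divide into $M$ equal cells. For each cell $l$, independently draw $a_l\sim\text{Bernoulli}(1/2)$ and $z_l\sim N(0,I_d)$, and set
$$x_l=tz_l+4(1-a_l)y.$$
In cell $l$, action 1 has density $q+\sum_ix_{l,i}h_i$ and propensity $e_l=\mathbb P(a_l=1\mid x_l,\theta)$. With $\vartheta=4y/t$, Bayes' rule gives
$$\log\frac{1-e_l}{e_l}=\vartheta^\top x_l/t-|\vartheta|^2/2=\vartheta^\top z_l\pm|\vartheta|^2/2.$$

Let $\bar x$ be the average of the $x_l$. Let $\mathcal G$ be the event that $|\theta|_\infty\le B$ and
$$\max_l|x_l|_\infty\le\tfrac12\min q,\qquad\max_l|e_l-\tfrac12|\le\rho/4,\qquad|\bar x/2-y|_\infty\le\zeta^2.$$
When $|\theta|_\infty\le B$, we have $|y|\le c_1\rho/\Lambda$ and $|\vartheta|\le4c_1\rho/(c_0\sqrt\Lambda)$. Gaussian union bounds then give the first two conditions, and Chebyshev's inequality gives the third, except with probability $O(\zeta^2)$. On $\mathcal G$ the instance satisfies all our assumptions. Off $\mathcal G$, replace any invalid density by $q$.

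**The regret.** A threshold policy takes action 1 on all of $[-1,0)$ and on the first $j$ atoms, for some $1\le j\le d$. By telescoping, its reward density is $P_j+\frac12\sum_i\bar x_ih_i$. By Lemma B.1, its robust value on $\mathcal G$ is
$$V(q)+\tau\sigma\theta_j+O\big((\tau\sigma\Gamma B)^2+\zeta^2\big).$$
Our hypotheses give $(\tau\sigma\Gamma B)^2\le c_1\tau\sigma/\Lambda$ and $\tau\sigma\ge c_1\zeta/\Lambda$. So the error term is at most $\tau\sigma/4$ for large $d$. On $\mathcal G$, returning an index $\hat\jmath$ with $\max_j\theta_j-\theta_{\hat\jmath}\ge1$ therefore incurs regret at least $\tau\sigma/2$.

**The information.** Modify the experiment so that every observation in cell $l$ has logged action $a_l$. Given $(\theta,x_1,\dots,x_M)$, the $a_l$ are independent Bernoulli$(e_l)$ variables. So the joint law of $(\theta,x_1,\dots,x_M,\mathcal D)$ changes only on the event that two observations share a cell. That event has probability at most $N^2/M\le\zeta^2$.

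In the modified experiment, action 1 is logged in cell $l$ only if $a_l=1$, and then $x_l=tz_l$. Thus $\mathcal D$ can be generated from the seed $(a_l,z_l)_{l\le M}$, without knowing $\theta$.

On $\mathcal G$, the answer to a query $g$ depends on $\theta$ only for action 1 in the cells. In cell $l$ it equals
$$\langle q,g\rangle+t\,z_l^\top v_g+4\tau(1-a_l)(T\theta)^\top v_g,\qquad v_g=(\langle h_i,g\rangle)_{i\le d}.$$
Given the seed, the single measurement $(T\theta)^\top v_g$ determines the answer in every cell. Supplying these answers, clipped to $[-1,1]$, turns the learner into a randomized algorithm that makes $m$ linear measurements of $\theta$. On $\mathcal G$, this algorithm has the same output as the learner.

By hardness, with probability at least $\beta-O(\zeta^2)\ge\beta/2$, the event $\mathcal G$ occurs and the regret is at least $\tau\sigma/2$. Hence some admissible instance has expected regret at least $\beta\tau\sigma/4$. ∎

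### B.4 Proof of Theorem 4.1

Since $\mathfrak R$ is nonincreasing in $m$, we may assume that $m$ is large. Take $d$ and the prior from Lemma B.2(a). Put $\xi_i=e^{-u_i/(2d)}$ and define
$$Q_j(\xi)=(\xi-1)\prod_{1\le i\le d,\ i\ne j}(\xi-\xi_i)=\sum_{l=0}^dq_{jl}\,\xi^l,\qquad\tilde h_j=\sum_{l=0}^dq_{jl}\,\mathbb 1_{[\frac l{2d},\,\frac l{2d}+\frac12]}.$$
Then $\|\tilde h_j\|_\infty\le2^d$ and
$$\langle\tilde h_j,k_u\rangle=Q_j(e^{-u/(2d)})\int_0^{1/2}e^{-ur}dr.$$
This vanishes at $u=0$, so $\tilde h_j$ has integral zero. It also vanishes at $u_i$ for every $i\ne j$ in $\{1,\dots,d\}$.

We have $|\xi_j-1|\ge c/d$, $|\xi_j-\xi_i|\ge c|i-j|/d^2$, and $(j-1)!\,(d-j)!\ge(d-1)!\,2^{1-d}$. Hence $|\langle\tilde h_j,k_{u_j}\rangle|\ge(c/d)^d$. After decreasing $c$, suitable multiples $h_j$ of $\tilde h_j$ satisfy
$$\|h_j\|_\infty\le1/d,\qquad\lambda_i\langle h_j,k_{u_i}\rangle=\sigma\,\mathbb 1\{i=j\},\qquad\sigma=(c/d)^d.$$

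Take $T=I$. To find $\Gamma$, write $b_\theta$ as its Lagrange interpolant at $u_1,\dots,u_d$ plus the remainder $b_\theta[u_1,\dots,u_d,u]\prod_j(u-u_j)$.

The nodes are equispaced on an interval of fixed length, so the Lagrange basis polynomials have $C^1(U)$ norm at most $C^d$. The interpolant therefore has norm at most $C^d\sigma|\theta|_\infty$. Every derivative of $b_\theta$ is bounded by $|\theta|_\infty$ on $u\ge0$. So the divided difference and its derivative in $u$ are at most $|\theta|_\infty/d!$, and the remainder also has norm at most $C^d\sigma|\theta|_\infty$.

We may thus take $\Gamma=C^d$, and then $\sigma\Gamma^2B\to0$. Apply Proposition B.3. We have $\Lambda\le Cd^2\log N$ and $d=m+O(\sqrt m)$, so the resulting bound is at least $\rho\,e^{-O(m)}m^{-m}/\log N$. Stirling's formula completes the proof. ∎

### B.5 Proof of Theorem 5.2(ii)

The function $(-x)_+^p$ is not a polynomial on $[-1,1]$. So there is a function $\chi$ supported there, with $|\chi|\le1$, that is orthogonal to all polynomials of degree at most $\lceil p\rceil+2$ but not to $(-x)_+^p$. Put
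$$F(y)=\int\chi(x)(y-x)_+^p\,dx.$$
Then $F$ is $C^1$, $F(0)\ne0$, and $F=0$ on $(-\infty,-1]$. Expanding $(y-x)^p$ in $x$ for large $y$ gives $|F(y)|+|F'(y)|\le C(1+|y|)^{-2}$.

For a large constant $K$, let $\Delta=\epsilon_0/(Kd)$ and $h_j(r)=\chi((r-u_j)/\Delta)$. Since $0<u_0<1$ and $\epsilon_0$ is small, these functions have disjoint supports in $(0,1)$. They integrate to zero, and
$$\langle h_j,k_u\rangle=\Delta^{p+1}F\big((u-u_j)/\Delta\big).$$
For large $K$, the matrix $(F(K(i-j)))_{i,j}$ is diagonally dominant, and its inverse has $\ell_\infty$ operator norm at most $2/|F(0)|$. Hence a map $T$ as in Proposition B.3 exists with $\sigma\asymp d^{-p-1}$. The decay of $F$ and $F'$ gives $\Gamma=Cd$.

Take $d=\lceil Cm\log N\rceil$ and the prior of Lemma B.2(b), so that $\beta=1/4$ and $B\asymp\sqrt{\log d}$. Then $\sigma\Gamma^2B\le Cd^{1-p}\sqrt{\log d}\le\sqrt d$ for large $d$, and $\Lambda\le C\log N$. Proposition B.3 yields
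$$\mathfrak R(N,m)\ge c\rho\,d^{-p-3/2}(\log N)^{-3/2}\ge c\rho\,m^{-p-3/2}(\log N)^{-p-3}.\qquad∎$$
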